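# When do a-priori convex constraints hurt set theoretic adaptive filtering? Boundary segments and a gap between the exponents 1 and 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract** The Adaptive Projected Subgradient Method (APSM) imposes a-priori convex constraints through a strongly attracting nonexpansive mapping $T$. We ask whether its convergence theorem can be strengthened to say that a correct constraint does no harm, compared with the unconstrained NLMS on the same data. The setting is noiseless identification of $h\in C=\mathrm{Fix}(T)\subset\mathbb R^L$, with $L\ge3$, $\mathrm{int}(C)\neq\emptyset$, one hyperplane per step, and arbitrary unit regressors. The APSM identifies $h$ on all inputs on which the NLMS does so from every start, if and only if no segment of the boundary of $C$ contains $h$. Suppose next that the NLMS halves its error every $N$ samples, and that $T$ is boundedly linearly regular, as compositions of projections are here. Then the worst-case time that the APSM needs to reach a fixed small error either is $O(N)$ or grows faster than $N^{5/3}$. The exponent $5/3$ cannot be raised: an $\ell_p$ bound on all coefficients but one, $1<p\le2$, gives the exact order $N^{(3p+2)/(p+2)}$ at a one-sparse boundary point.

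**Key words** Adaptive Filtering, Convex Constraint, Lower Bound, Nonexpansive Mapping, Strict Convexity.

## 1. Introduction

A projection based adaptive filter moves its estimate towards a set that is built from the newest data and contains the estimandum $h$. In the NLMS [1] this set is a hyperplane. The APSM of Yamada and Ogura [2] also uses a convex constraint known to hold for $h$. Slavakis, Yamada and Ogura [3] allow several constraints: each data step is followed by a strongly attracting nonexpansive mapping $T$ whose fixed point set $C$ contains $h$. Their theorem [3, Theorem 7], extended in [4], gives monotone approximation and asymptotic optimality. Under interior point conditions it also gives convergence and describes the limit.

Since $T$ never moves a point away from $h$, one hopes for more: the constrained filter should identify $h$ whenever the NLMS does, and about as fast. For white input, a mean square result in this spirit is known for regularized filters [5]. The deterministic theory rests on excitation bounds [6, 7], which are sharp for the unconstrained gradient flow [8]. These bounds do not involve the shape of $C$ and are not necessary for convergence [9], so they do not decide the comparison. The closest negative results that we know concern other problems: extra updates can delay the mixing of a Markov chain [10], and a tighter correct constraint can raise the risk of least squares [11].

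This paper decides the comparison for noiseless data in $\mathbb R^L$, $L\ge3$, when $C$ has an interior point. In the table, $N$ is the halving time of the NLMS. The lower bounds on time and the $\ell_p$ rate assume that $T$ is boundedly linearly regular.

| Position of $h$ | Identifies whenever the NLMS does | Worst-case time to a fixed small error |
|---|---|---|
| On no boundary segment of $C$ | yes | $O(N)$ |
| On a boundary segment | no | more than any multiple of $N^{5/3}$, and $O(N^2)$ |
| The $\ell_p$ case of Section 4 | no | exact order $N^{(3p+2)/(p+2)}$ |

In particular, identification is preserved for every $h\in C$ exactly when $C$ is strictly convex. The constants depend on $T$, $h$ and the error levels. The lower bounds use general regressors, as in array processing, and we make no claim for tapped delay lines.

Several tools are borrowed. Slowly turning projections transport a vector almost without loss [12]. Transport around a loop is governed by the enclosed area, which is bounded by a product of lengths, as in sub-Riemannian geometry [13]. Inequality (10) below is the energy argument behind the $H^\infty$ property of the LMS [14].

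## 2. Preliminaries

Let $\mathcal H:=\mathbb R^L$ with $L\ge3$. We write $B[x,\rho]$ for a closed ball, $d(x,S)$ for the distance to $S$, $P_S$ for the metric projection, and $\partial C$ for the boundary of $C$. A *boundary segment* is a segment of positive length contained in $\partial C$.

Throughout, $T:\mathcal H\to\mathcal H$ is nonexpansive, $C:=\mathrm{Fix}(T)$ has nonempty interior, and $h\in C$. Moreover, $T$ is *$\eta$-attracting* for some $\eta>0$:
$$\eta\|x-T(x)\|^2\le\|x-z\|^2-\|T(x)-z\|^2,\qquad\forall(x,z)\in\mathcal H\times C.$$

### 2.1 The algorithm and halving blocks

An *input* is a sequence $(a_n)_{n\ge0}$ of unit vectors. The data $(a_n,\langle a_n,h\rangle)$ determine the hyperplane $H_n:=\{x:\langle a_n,x-h\rangle=0\}$. Fix $\varepsilon\in(0,1]$ and any $(\lambda_n)\subset[\varepsilon,2-\varepsilon]$. For the objectives $\Theta_n:=d(\cdot,H_n)$, the APSM of [3] reads
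$$\xi_n:=\langle a_n,u_n-h\rangle,\qquad v_n:=u_n-\lambda_n\xi_na_n,\qquad u_{n+1}:=T(v_n).\tag{1}$$
Put $w_n:=u_{n+1}-v_n$. Since $\lambda_n(2-\lambda_n)\ge\varepsilon^2$,
$$\varepsilon^2\xi_n^2+\eta\|w_n\|^2\le\|u_n-z\|^2-\|u_{n+1}-z\|^2,\qquad\forall z\in C\cap H_n.\tag{2}$$
The *loss* of a stretch of iterations is the decrease of $\|u_n-h\|^2$ over it.

The NLMS is the case $T=I$, $\lambda_n=1$. It multiplies the error by $Q_n:=I-a_na_n^\top$. A *halving block* is a string $a_m,\dots,a_n$ with $\|Q_n\cdots Q_m\|\le1/2$; an orthonormal basis is an example. An input is *identifying* if it is a concatenation of halving blocks. Equivalently, the NLMS converges to $h$ from every initial point and every initial time.

For $0<r<R$ and $N\ge L$, define
$$\tau_{r,R}(N):=\sup\ \inf\{n:\|u_n-h\|\le r\}.$$
The supremum is over all $u_0\in B[h,R]$ and all concatenations of halving blocks of length at most $N$.

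In Section 2 and in the proof of Theorem 8, we translate so that $h=0$. The letter $c$ denotes positive constants that may change from line to line. They never depend on the input, on $N$, or on the parameters $A$, $W$, $\delta$ below.

### 2.2 Interior balls and regular mappings

The next three facts are standard; compare [15, 16].

**[Fact 1]** For $x,x^+\in\mathcal H$, the function $F(z):=\|x-z\|^2-\|x^+-z\|^2$ is affine with gradient $2(x^+-x)$. Hence, if $F\ge0$ on $B[z,\rho]$, then $F(z)\ge2\rho\|x^+-x\|$. □

**[Fact 2]** Let $S$ be a subspace, $z\in S$, and $B[z,\rho]\subset C$ with $\rho>0$. Then, for all $x$,
$$d(x,C\cap S)\le d(x,S)+\rho^{-1}\|x-z\|\,\big(d(x,S)+d(x,C)\big).$$

*Proof.* Let $\bar x:=P_S(x)$ and $s:=d(\bar x,C)$. The point $(\rho\bar x+sz)/(\rho+s)$ of $S$ is a convex combination of $P_C(\bar x)$ and a point of $B[z,\rho]$. Its distance from $\bar x$ is at most $s\|x-z\|/\rho$. □

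We call $T$ *regular* (boundedly linearly regular in [17]) if on each bounded set $d(x,C)\le\kappa\|x-T(x)\|$ for some $\kappa\ge1$.

**[Fact 3]** Let $C=\bigcap_{i=1}^kC_i$, with each $C_i$ closed and convex. Then the $\frac1k$-attracting mapping $T=P_{C_k}\cdots P_{C_1}$ is regular.

*Proof.* As $\mathrm{int}(C)\ne\emptyset$, the argument for Fact 2 gives $d(x,C)\le c\max_id(x,C_i)$ on bounded sets. Let $\sigma$ be the sum of the squared lengths of the $k$ projection steps from $x$. Then $\max_id(x,C_i)^2\le k\sigma$, while
$$\sigma\le d(x,C)^2-\|T(x)-P_C(x)\|^2\le2d(x,C)\|x-T(x)\|.\qquad\square$$

### 2.3 Visits to a subspace

Let $S\neq\mathcal H$ be a subspace. A *pass* over $S$ feeds an orthonormal basis of $S^\perp$ as input. It multiplies the NLMS error by $P_S$. A *$\delta$-visit* to $S$ consists of one pass, followed by further passes until the iterate $x$ satisfies $d(x,C)+d(x,S)\le\delta$.

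**[Proposition 4]** Let the current iterate be $u$, with $\|u\|\le1$. Let $q\in C\cap S$ and $D:=\|u-q\|$.

1. During any number of passes over $S$, the iterates stay in $B[q,D]$, and the loss is at most $2D^2+4D\,d(2q,C\cap S)$.
2. Every $\delta$-visit with $\delta>0$ terminates. If $T$ is regular, it has at most $1+cD^2/\delta^2$ passes.

*Proof.* Let $u^+$ be a later iterate and $F(z):=\|u-z\|^2-\|u^+-z\|^2$. By (2), $F\ge0$ on $C\cap S$. Thus $u^+\in B[q,D]$, and $F$ is $4D$-Lipschitz. The loss is $F(0)=2F(q)-F(2q)$, and $F(q)\le D^2$. This proves the first claim.

Now let $u^+$ be the result of one pass. By (2), every $|\xi_n|$ and $\|w_n\|$ in that pass is at most $c\sqrt{F(q)}$. So every $u_n$ and $v_n$ in it lies within $c\sqrt{F(q)}$ of $u$. Since $T$ is nonexpansive,
$$\big(d(u,S)+\|u-T(u)\|\big)^2\le cF(q).$$
Over successive passes, the values $F(q)$ sum to at most $D^2$. This gives the count for regular $T$. For general $T$, the left side tends to zero along the passes, and then $d(u,C)\to0$ by compactness. □

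### 2.4 Boundary segments

In Sections 2.4 and 2.5 we assume
$$h=0,\qquad\|e\|=1,\qquad[0,3e]\subset\partial C.\tag{3}$$
If $h$ lies on a boundary segment, a translation and a dilation achieve (3). They affect neither $\eta$ nor regularity. Define
$$\omega(A):=\sup\{d(2z,C):z\in C,\ d(z,[e/4,e])\le A\}\le2A.$$

**[Proposition 5]** We have $\omega(A)=o(A)$ as $A\downarrow0$. Moreover, there are $\beta\in(0,1]$ and vectors $f,b$, with $e,f,b$ orthonormal, such that
$$B[te+sb,\beta s]\subset C,\qquad\forall t\in[1/4,2],\ \forall s\in[0,\beta],\tag{4}$$
$$\beta x_f\ge-|x_b|-d(x,C),\qquad\forall x\in\mathcal H.\tag{5}$$
Here $x_e,x_f,x_b$ denote the inner products of $x$ with $e,f,b$.

*Proof.* Suppose that the first claim fails. Then there are $\gamma>0$, $A_k\downarrow0$, and $z_k=t_ke+A_ky_k\in C$ with $t_k\in[1/4,1]$, $\|y_k\|\le1$ and $d(2z_k,C)\ge\gamma A_k$. Passing to a subsequence, assume that $\|y_k-y_1\|\le\gamma/4$ for all $k$. For large $k$, the point $2t_ke+2A_ky_1$ is a convex combination of $z_1$, with weight $2A_k/A_1$, and a point of $[0,3e]$. So it lies in $C$, and $d(2z_k,C)\le\gamma A_k/2$, a contradiction.

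Let $\nu$ be a unit outer normal of $C$ at $e$. By (3), $\nu\perp e$, so $\langle\nu,x\rangle\le d(x,C)$ for all $x$. As $L\ge3$, there is an interior point $z^*=t^*e+s^*b$ of $C$ outside $\mathrm{span}\{e,\nu\}$, where $s^*>0$ and $b\perp e$ is a unit vector. For small $s$, uniformly in $t\in[1/4,2]$, the point $te+sb$ is a convex combination of $z^*$, with weight $s/s^*$, and a point of $[0,3e]$. This gives (4) for small $\beta$.

Finally, write $\nu=\langle\nu,b\rangle b-\mu f$, with $\mu>0$ and a unit vector $f\perp e,b$. Then (5) holds whenever $\beta\le\mu$. □

### 2.5 Halving blocks with small loss

We move a plane repeatedly around a thin loop. Each loop turns the NLMS error by an angle of order $A$, while the boundary of $C$ holds the APSM iterate near $e$. The iterate makes excursions of length about $W$ into $C$, and it meets the boundary only within distance $O(A)$ of the segment.

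Call $(A,W)$ *admissible* if
$$0<A\le W/2\qquad\text{and}\qquad W^4\le\epsilon_0A^3.$$
Here $\epsilon_0\in(0,1)$ is a sufficiently small constant. Admissibility forces $W\le\epsilon_0/8$, so every smallness requirement below is met by the choice of $\epsilon_0$. The constants $c$ in this subsection do not depend on that choice. Put
$$K:=80/\beta,\qquad\vartheta:=A/W,\qquad J:=\lceil100A/W^2\rceil,\qquad\delta:=W/J.$$
Then
$$W\le\vartheta\le\tfrac12,\qquad J\le101A/W^2,\qquad J\delta^2\le W^4/A\le\epsilon_0A^2.\tag{6}$$
In particular, $\delta\le A$.

In $E:=\mathrm{span}\{e,f,b\}$, consider the planes $S(s,\theta):=\{x\in E:x_b=sx_e+\theta x_f\}$. Take the triangle with vertices $(KA,0)$, $(KA+W,0)$, $(KA+W,\vartheta)$, and divide each side into $J$ equal parts. Going once around it from $(KA,0)$ gives points $(s_j,\theta_j)$ and planes $S_j:=S(s_j,\theta_j)$ for $0\le j\le3J$. The plane $S_0=S_{3J}$ has the orthonormal basis $y,f$, where
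$$y:=\frac{e+KAb}{\|e+KAb\|},\qquad\|y-e\|\le KA.$$
Let $\Pi:=P_{S_{3J}}\cdots P_{S_1}$, $z^0:=y$, and $z^j:=P_{S_j}(z^{j-1})$. Note that
$$d(x,S_j)\le|s_j-s_{j-1}|\,|x_e|+|\theta_j-\theta_{j-1}|\,|x_f|,\qquad\forall x\in S_{j-1}.\tag{7}$$

**[Proposition 6]** For one of the two orientations of the triangle, the following hold.

1. We have $z^{3J}_f\le-A/5$, and $|\langle y,\Pi^my\rangle|\le1/2$ for some integer $m\in[1/A,7/A]$.
2. For all $j$, $\|z^j-y\|\le4W$, $z^j_e\in[1/2,1]$, and $\|z^j-z^j_e(e+s_jb)\|\le5A$.
3. For all $j$ and all $t\in[1/2,2]$, $B[tz^j,\beta s_j/8]\subset C$. The radius is at least $10A$.

*Proof.* The plane $S(s,\theta)$ is the tangent space of the unit sphere of $E$ at the normalization of $b-se-\theta f$. This parametrization of the sphere is 1-Lipschitz and sends segments to great circle arcs. Its area element is $(1+s^2+\theta^2)^{-3/2}$, which lies in $[1/2,1]$ on our triangle. So the image is a geodesic triangle of area $\alpha\in[A/4,A/2]$.

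The angle $\varphi_j$ between $S_{j-1}$ and $S_j$ is at most $\sqrt2\vartheta/J$. Parallel transport from $S_{j-1}$ to $S_j$ is the rotation by $\varphi_j$ about their common line. On $S_{j-1}$, it differs from $P_{S_j}$ by at most $1-\cos\varphi_j\le\vartheta^2/J^2$ in norm. By the Gauss–Bonnet theorem, transport around the triangle is a rotation $U$ of $S_0$ by the angle $\alpha$. Choose the orientation for which $Uy=\cos\alpha\,y-\sin\alpha\,f$. On $S_0$,
$$\|\Pi-U\|\le3\vartheta^2/J\le0.03A.$$
Hence $z_f^{3J}\le-\sin\alpha+0.03A\le-A/5$. The integer $m:=\lceil\pi/(2\alpha)\rceil$ lies in $[1/A,7/A]$, and
$$|\langle y,\Pi^my\rangle|\le|\cos m\alpha|+0.03Am\le\alpha+0.21\le1/2.$$

Next, let $\Lambda:=\sum_j\|z^j-z^{j-1}\|$ and $Z:=\max_j|z_f^j|$. By (7), $\Lambda\le2W+2\vartheta Z$. Each increment is parallel to $b-s_je-\theta_jf$, so $Z\le\vartheta\Lambda$. Therefore $\Lambda\le4W$ and $Z\le4A$. The second claim follows from
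$$z^j=z_e^j(e+s_jb)+z_f^j(f+\theta_jb).$$

Finally, let $t':=tz^j_e\in[1/4,2]$. By (4), $B[t'(e+s_jb),\beta s_j/4]\subset C$. The center of this ball is within $10A$ of $tz^j$, and $10A=\beta KA/8\le\beta s_j/8$. This proves the third claim. □

**[Proposition 7]** Assume (3). There is a constant $c_1$ with the following property. Let $(A,W)$ be admissible. Let the current iterate $u$ satisfy $0.9\le\|u\|\le1$ and $D:=d(u,[0,e])\le0.1$. Then the input can be continued by a halving block such that:

1. Its loss is at most $c_1(D^2+\Phi(A,W))$, where
$$\Phi(A,W):=\omega(c_1A)+W^4/A^2.\tag{8}$$
2. Its iterates lie within $c_1(D+W)$ of $[0,e]$, and the last one lies within $c_1A$.
3. Its length is at least $W^{-2}$. If $T$ is regular, the length is at most $c_1W^{-2}$.

*Proof.* The block has three parts.

- The *opening* consists of $2^{-i}$-visits to $\mathbb Ry$ for $i=1,\dots,\lceil\log_2(1/\delta)\rceil$.
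- Then come $m$ *loops*, each consisting of $\delta$-visits to $S_1,\dots,S_{3J}$.
- The *closing* is one pass over $\mathbb Ry$.

The NLMS error is multiplied by $P_{\mathbb Ry}\Pi^mP_{\mathbb Ry}$. By Proposition 6.1, the block is halving.

*The opening.* Let $q:=P_{[0,y]}(u)$, so that $\|u-q\|\le D+KA\le1/8$. Proposition 6.3 gives $[0,2y]\subset C$. By Proposition 4.1, the opening loses at most $2(D+KA)^2$, and its iterates $x$ stay within $D+KA$ of $q$. In particular, $\langle x,y\rangle\in[1/2,1]$, so $P_{\mathbb Ry}(x)\in C$. The $i$-th visit therefore starts within $2^{1-i}$ of $C\cap\mathbb Ry$. For regular $T$ it has at most $c$ passes. With $M:=(K+1)/\beta$, the last iterate of the opening satisfies
$$d(x,C)+d(x,S_0)\le\delta,\qquad|x_f|\le MA,\qquad\langle x,y\rangle\ge1/2.\tag{9}$$

*Tracking during a loop.* Suppose that a loop starts at a point $x^0$ satisfying (9). Let $t:=\langle x^0,y\rangle\in[1/2,1]$, and let $x^j$ be the iterate after the visit to $S_j$. Initially, $\|x^0-tz^0\|^2\le M^2A^2+\delta^2$.

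Assume that $\|x^{j-1}-tz^{j-1}\|\le(M+1)A$. Then the $f$-coordinate of $P_{S_{j-1}}(x^{j-1})$ has modulus at most $(M+6)A$. By (7) and $A\vartheta\le W$, we get $d(x^{j-1},S_j)\le(M+8)\delta$. Since $tz^j\in C\cap S_j$,
$$\begin{aligned}\|x^j-tz^j\|^2\le\|x^{j-1}-tz^j\|^2&=\|P_{S_j}(x^{j-1}-tz^{j-1})\|^2+d(x^{j-1},S_j)^2\\&\le\|x^{j-1}-tz^{j-1}\|^2+(M+8)^2\delta^2.\end{aligned}\tag{10}$$
By (6) and induction, all the squared distances to $tz^j$ in (10) are at most
$$M^2A^2+4(M+8)^2\epsilon_0A^2\le(M+0.1)^2A^2.\tag{11}$$
Now Fact 2 and Proposition 6.3 give $d(x^{j-1},C\cap S_j)\le c\delta$. For regular $T$, each visit therefore has at most $c$ passes.

*The loss of a loop.* Let $q^j:=P_{C\cap S_j}(x^{j-1})$. By (11), $\|q^j-tz^j\|\le(M+1)A$. By Proposition 4.1, the $j$-th visit loses at most
$$c\delta^2+c\delta\,d(2q^j,C\cap S_j).$$
If $\beta s_j/8\ge2(M+1)A$, then $2q^j\in C$ by Proposition 6.3, and the second term vanishes.

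The remaining indices satisfy $s_j\le cA$, and there are at most $cA/\delta$ of them. Indeed, $s_j$ changes by $\delta$ per index on two sides of the triangle. The third side has $W/\delta$ indices and contributes only if $W\le cA$. For such an index, Proposition 6.2 gives $d(q^j,[e/4,e])\le cA$. Fact 2, applied with the ball centered at $2tz^j$, then yields
$$d(2q^j,C\cap S_j)\le c\,d(2q^j,C)\le c\,\omega(cA).$$
So one loop loses at most $cJ\delta^2+cA\,\omega(cA)$. By (6), up to $m\le7/A$ such loops lose at most
$$c\big(W^4/A^2+\omega(cA)\big)\le0.1.\tag{12}$$

*Restoring (9).* Let $x:=x^{3J}$. The first condition in (9) holds by the definition of a visit. Proposition 6.1 and (11) give
$$x_f\le-tA/5+(M+0.1)A\le MA.$$
Since $|x_b|\le KA+d(x,S_0)$, inequality (5) gives
$$x_f\ge-(KA+\delta)/\beta\ge-MA.$$
The loss so far is at most $1/32+0.1$, so $\|x\|^2\ge0.67$. Also, $x$ lies within $(M+1)A+4W$ of $ty$. Together these give $\langle x,y\rangle\ge1/2$. By induction, the analysis applies to all $m$ loops.

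*The closing.* By (9), the closing starts within $(M+1)A$ of $[0,y]$. By Proposition 4.1 it stays there and loses at most $cA^2$.

Since $A^2\le W^4/A^2$, the first claim follows from (12) and the bounds for the opening and closing. During the loops, the iterates stay within $(M+1)A$ of the points $tz^j$, which lie within $4W+KA$ of $[0,e]$. This completes the second claim.

The block has at least $3Jm\ge W^{-2}$ samples. For regular $T$ it has at most $c(Jm+\log(1/\delta))\le cW^{-2}$ samples, because $\delta\ge W^2/101$. □

## 3. The Gap Theorem for the APSM

The quantitative statements use two conditions, which involve a unit vector $e$ and an exponent $p\in(1,2]$. The first limits how strongly $\partial C$ bends away from the line $h+\mathbb Re$:
$$d(h+2\zeta,C)\le c\,d(\zeta,\mathbb Re)^p\quad\text{for all sufficiently small }\zeta\in C-h\text{ with }\langle\zeta,e\rangle\ge0.\tag{13}$$
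The second requires it to bend at least that strongly:
$$B\big[h+\zeta/2,\ c^{-1}d(\zeta,\mathbb Re)^p\big]\subset C\quad\text{for all }\zeta\in C-h\text{ with }\|\zeta\|\le R.\tag{14}$$

**[Theorem 8]** Let $L\ge3$, and let $T:\mathbb R^L\to\mathbb R^L$ be $\eta$-attracting nonexpansive. Assume that $C=\mathrm{Fix}(T)$ has nonempty interior and that $h\in C$. Consider (1) with $(\lambda_n)\subset[\varepsilon,2-\varepsilon]$, and fix $R>0$.

1. (*Harmless constraints*) Assume that $h$ lies on no boundary segment. Then $u_n\to h$ for every identifying input and every $u_0$. Moreover, $\tau_{r,R}(N)=O(N)$ for every $r\in(0,R)$.

2. (*Loss of identification*) Assume that $h$ lies on a boundary segment. Then there are an identifying input and a point $u_0\in C$ for which $(u_n)$ converges to a point $\hat u\in C\setminus\{h\}$.

3. (*Lower bounds*) Assume that $h$ lies on a boundary segment and that $T$ is regular. The following hold for all sufficiently small $r$.

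   a. $\tau_{r,R}(N)/N^{5/3}\to\infty$ as $N\to\infty$.

   b. If a boundary segment leaves $h$ in a direction $e$ satisfying (13), then $\tau_{r,R}(N)\ge c^{-1}N^{(3p+2)/(p+2)}$ for large $N$.

4. (*Upper bounds*) Let $r\in(0,R)$.

   a. In all cases, $\tau_{r,R}(N)=O(N^2)$.

   b. If $T$ is regular and (14) holds, then $\tau_{r,R}(N)=O(N^{(3p+2)/(p+2)})$. □

**Proof of Theorem 8.1.**
Consider a halving block, numbered $0,\dots,N-1$, with $r\le\|u_n\|\le R$ for $0\le n\le N$. Let $\ell$ be its loss. By (2),
$$\sum_n\big(\xi_n^2+\|w_n\|^2+\|u_{n+1}-u_n\|^2\big)\le c\ell.\tag{15}$$
Define $x_0:=u_0/\|u_0\|$ and $x_{n+1}:=Q_nx_n$. Then $\|x_N\|\le1/2$ and $\sum_n\|x_{n+1}-x_n\|^2\le1$. Since $x_{n+1}\perp a_n$, we may put
$$\gamma_n:=-\langle x_{n+1},u_{n+1}-u_n\rangle=-\langle x_{n+1},w_n\rangle,\qquad|\gamma_n|\le\|w_n\|.$$
Note that $|\langle x_{n+1}-x_n,u_n\rangle|=\|x_{n+1}-x_n\|\,|\xi_n|$. Summation by parts and the Cauchy–Schwarz inequality give
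$$\sum_n\gamma_n=\|u_0\|-\langle x_N,u_N\rangle+\sum_n\langle x_{n+1}-x_n,u_n\rangle\ge\frac r2-c\sqrt\ell.\tag{16}$$
Let $F_n(z):=\|v_n-z\|^2-\|u_{n+1}-z\|^2$. Then $F_n\ge\eta\|w_n\|^2$ on $C$, and $\sum_nF_n(0)\le\ell$. So far we have not used the shape of $C$.

Assume now that $0$ lies on no boundary segment. Then $z/2\in\mathrm{int}(C)$ for every $z\in C\setminus\{0\}$, since a supporting hyperplane at $z/2$ would contain $[0,z]$. By compactness, there is $\rho>0$ such that $B[v/2,\rho]\subset C$ whenever $r\le\|v\|\le R$ and $\|v-T(v)\|\le\rho$.

If $\|w_n\|\le\rho$, Fact 1 and $F_n(v_n)\le0$ give
$$F_n(0)=2F_n(v_n/2)-F_n(v_n)\ge4\rho\|w_n\|.$$
Otherwise, $F_n(0)\ge\eta\rho\|w_n\|$. Hence $\sum_n\|w_n\|\le c\ell$, and (16) forces $\ell\ge c^{-1}$. At most $cR^2$ blocks can therefore be completed while the error remains in $[r,R]$. As $r$ and $R$ are arbitrary, both claims follow. □

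**Proof of Theorem 8.2.**
Normalize so that (3) holds and $R\ge1$. Start from $u_0=e$, and apply Proposition 7 repeatedly with admissible pairs $(A_k,W_k)$. The $k$-th block ends within $c_1A_k\le0.1$ of $[0,e]$, and $A_k^2\le\Phi(A_k,W_k)$. So the first $k$ blocks lose at most $c_2\sum_{i\le k}\Phi(A_i,W_i)$, for a constant $c_2$. The construction thus proceeds through $k$ blocks, with $\|u_n\|\ge0.9$ throughout, whenever
$$c_2\sum_{i\le k}\Phi(A_i,W_i)\le0.19.\tag{17}$$

Take $A_k=W_k/2$, and let $W_k\downarrow0$ so fast that (17) holds for all $k$. The resulting input is identifying. The norms $\|u_n\|$ decrease to some $t\ge0.9$, and $d(u_n,[0,e])\to0$ by Proposition 7.2. Hence $u_n\to\hat u:=te\neq0$. □

This sequence has the monotone approximation property and converges to a point of $\mathrm{Fix}(T)$. By (2), it also satisfies $\Theta_n(u_n)\to0$ and $\Theta_n(\hat u)\to0$. It thus meets the conclusions of parts 1–3 of [3, Theorem 7], yet it misses a system that the NLMS identifies.

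**Proof of Theorem 8.3.**
Keep the normalization above, and let $r<0.9$. Given a large $N$, put $W:=(c_1/N)^{1/2}$, and use one admissible pair $(A,W)$ for all blocks. Their lengths lie in $[N/c_1,N]$. Use as many blocks as (17) permits, and continue the input with orthonormal bases. This shows that
$$\tau_{r,R}(N)\ge\frac N{c_1}\left\lfloor\frac{0.19}{c_2\Phi(A,W)}\right\rfloor.\tag{18}$$

For part a, fix $\Lambda\ge\epsilon_0^{-1/3}$ and take $A:=\Lambda W^{4/3}$. This pair is admissible for large $N$. Since $\omega(A)=o(A)$,
$$\Phi(A,W)=(\Lambda^{-2}+o(1))W^{4/3}.$$
Hence $\liminf_N\tau_{r,R}(N)/N^{5/3}\ge\Lambda^2/c$, with $c$ independent of $\Lambda$. Let $\Lambda\to\infty$.

For part b, choose the dilation in (3) so that (13) applies to all $\|\zeta\|\le2$. Then $\omega(A)=O(A^p)$. Take $A:=\frac12W^{4/(p+2)}$. Because $1<p\le2$, this pair is admissible for large $N$, and
$$\Phi(A,W)\le cW^{4p/(p+2)}\le cN^{-2p/(p+2)}.\tag{19}$$
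Insert this into (18). □

**Proof of Theorem 8.4.**
Consider a block as in the proof of Theorem 8.1. By (15), $\sum_n|\gamma_n|\le c\sqrt{N\ell}$. So (16) gives $\ell\ge1/(cN)$, and part a follows.

For part b, it suffices to prove
$$\ell\ge c^{-1}N^{-2p/(p+2)}.\tag{20}$$
Let $A:=(\Lambda\ell)^{1/p}$, where the constant $\Lambda\ge1/r$ is chosen below. We may assume that $\ell$ is so small that $A\le\min\{1,r/1024\}$ and $\sum_n\gamma_n\ge r/4$. Let $\kappa\ge1$ be a regularity constant of $T$ on $B[0,R]$. Call $n$ *near* if
$$\kappa\|w_n\|\le A\qquad\text{and}\qquad d(P_C(v_n),\mathbb Re)\le A,$$
and *far* otherwise.

*Far steps contribute little.* If the first inequality fails, then $A^p\|w_n\|\le A\|w_n\|\le\kappa\|w_n\|^2\le cF_n(0)$. If the second fails, let $z:=P_C(v_n)\in B[0,R]$. Regularity gives $F_n(z)\le d(v_n,C)^2\le cF_n(0)$. By (14) and Fact 1,
$$A^p\|w_n\|\le cF_n(z/2)=\tfrac c2\big(F_n(0)+F_n(z)\big)\le cF_n(0).$$
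Therefore $\sum_{n\text{ far}}|\gamma_n|\le c\ell/A^p=c/\Lambda$. Choose $\Lambda$ so that this is at most $r/8$.

*Near steps end close to one of two points.* If $n$ is near, then $|\gamma_n|\le A$ and $d(u_{n+1},\mathbb Re)\le3A$. Also $0\le\|u_0\|-\|u_{n+1}\|\le\ell/r\le A$. So $u_{n+1}$ lies within $7A$ of one of the points $\pm\|u_0\|e$.

*There are many returns.* Let $\Gamma_n:=\sum_{i<n}\gamma_i$. For $t\in(0,r/4]$, let $n(t)$ be the first $n$ with $\Gamma_{n+1}\ge t$. The levels $t$ for which $n(t)$ is far have measure at most $r/8$. Hence, on a set of levels of measure at least $r/16$, the index $n(t)$ is near and $u_{n(t)+1}$ lies within $7A$ of one and the same point.

Take a maximal subset $t_0<\dots<t_k$ of this set with gaps at least $16A$. Then $k+1\ge r/(512A)$, so $k\ge r/(1024A)$. The times $n_i:=n(t_i)+1$ satisfy $\Gamma_{n_i}\in[t_i,t_i+A]$. They are therefore strictly increasing, and
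$$\Gamma_{n_{i+1}}-\Gamma_{n_i}\ge15A,\qquad\|u_{n_{i+1}}-u_{n_i}\|\le14A.$$

*Each return needs area.* Let $X_i$ and $Y_i$ be the lengths of the polygonal paths $(x_n)$ and $(u_n)$ for $n_i\le n\le n_{i+1}$. Then
$$\Gamma_{n_{i+1}}-\Gamma_{n_i}=-\langle x_{n_i},u_{n_{i+1}}-u_{n_i}\rangle-\sum_{n=n_i}^{n_{i+1}-1}\langle x_{n+1}-x_{n_i},u_{n+1}-u_n\rangle\le14A+X_iY_i.$$
Thus $X_iY_i\ge A$. On the other hand, $\sum_iX_i\le\sqrt N$, and $\sum_iY_i\le c\sqrt{N\ell}$ by (15). The Cauchy–Schwarz inequality gives
$$k^2A\le\Big(\sum_i\sqrt{X_iY_i}\Big)^2\le cN\sqrt\ell.$$
Hence $1\le cNA\sqrt\ell\le cN\ell^{1/p+1/2}$, which is (20). □

The assumption $L\ge3$ is needed in Theorems 8.2 and 8.3. In the plane, let $\phi_n$ be the angle between $a_n$ and $a_{n+1}$. Then
$$\|u_{n+1}\|\,|\sin\phi_n|\le|\langle a_n,u_{n+1}\rangle|+|\xi_{n+1}|,$$
so (15) gives $\sum\sin^2\phi_n\le c\ell$ within a block. A halving block has $\prod\cos^2\phi_n\le1/4$, hence $\sum\sin^2\phi_n\ge3/4$. So the conclusions of Theorem 8.1 hold for every $C$ when $L=2$.

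## 4. An Example Attaining Every Exponent in $[5/3,2]$

**[Example 9]** Let $e_1,\dots,e_L$ be the standard basis. Leave the first coefficient free and bound the others:
$$C:=\{x:G(x)\le1\},\qquad G(x):=\sum_{i=2}^Lg(x_i),\qquad h:=e_2.$$
Here $g$ is one of the functions
$$g_p(t):=|t|^p\quad(1<p\le2),\qquad g_*(t):=\sum_{k\ge1}2^{-k}|t|^{1+1/k}.$$
Then $0\in\mathrm{int}(C)$, and the line $h+\mathbb Re_1$ lies in $\partial C$. □

**[Proposition 10]** In Example 9, let $T$ be any regular $\eta$-attracting nonexpansive mapping with $\mathrm{Fix}(T)=C$, for instance $P_C$. Fix $R>0$ and a sufficiently small $r>0$.

1. For $g=g_p$, the time $\tau_{r,R}(N)$ has the exact order $N^{(3p+2)/(p+2)}$.
2. For $g=g_*$, we have $\tau_{r,R}(N)=N^{5/3+o(1)}$.
3. Let $g=g_p$, and let $(N_k)$ be a sequence of positive integers.

   a. If $\sum_kN_k^{-2p/(p+2)}=\infty$, then $u_n\to h$ for every $u_0$ and every concatenation of halving blocks whose $k$-th block has length at most $N_k$.

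   b. If the series converges, then $u_n\not\to h$ for some $k_0$, some $u_0\in C$, and some concatenation of halving blocks whose $k$-th block has length at most $N_{k_0+k}$. □

**Proof of Propositions 10.1 and 10.2.**
Take $e:=e_1$ and $h+\zeta\in C$. Put $\rho:=d(\zeta,\mathbb Re)$ and $\sigma:=\sum_{i\ge3}|\zeta_i|$. Then $\zeta_2\in[-2,0]$ and $|\zeta_i|\le1$ for $i\ge3$. In particular, $\rho\le|\zeta_2|+\sigma\le L$.

We first verify (14). For $g=g_*$, let $p$ be any number of the form $1+1/k$. Since $1\ge\frac12(G(h)+G(h+\zeta))$, convexity in the second coordinate gives
$$1-G(h+\zeta/2)\ge\sum_{i\ge3}\big(\tfrac12g(\zeta_i)-g(\zeta_i/2)\big)\ge c^{-1}\sigma^p.$$
Since $g(t)\le|t|$ on $[-1,1]$, we also have
$$1-G(h+\zeta/2)\ge\tfrac12(|\zeta_2|-\sigma).$$
If $\sigma\ge|\zeta_2|/2$, then $\sigma\ge\rho/3$, and we use the first bound. Otherwise, the second bound is at least $\rho/6$. In both cases, $1-G(h+\zeta/2)\ge c^{-1}\rho^p$. As $G$ is Lipschitz on $C+B[0,1]$, condition (14) follows.

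Next let $g=g_p$, and let $\zeta$ be small. Then $|1+2\zeta_2|\le1$, so $G(h+2\zeta)\le1+c\rho^p$. Dividing the coordinates $2,\dots,L$ of $h+2\zeta$ by $1+c\rho^p$ gives a point of $C$ at distance $O(\rho^p)$. This is (13).

Theorems 8.3.b and 8.4.b now prove the first claim. The second follows from Theorem 8.3.a, together with Theorem 8.4.b for $p=1+1/k$ and $k\to\infty$. □

**Proof of Proposition 10.3.**
If $u_n\not\to h$, the error stays in a fixed interval $[r',R']$ with $r'>0$. By (20), the $k$-th block then loses at least $c^{-1}N_k^{-2p/(p+2)}$. The total loss is finite, so the series converges. This proves part a.

If the series converges, then $N_k\to\infty$. Use the construction in the proof of Theorem 8.2 with
$$W_k:=(c_1/N_{k_0+k})^{1/2},\qquad A_k:=\tfrac12W_k^{4/(p+2)}.$$
For large $k_0$, these pairs are admissible, and (19) shows that (17) holds for all $k$. The error therefore stays bounded away from zero. By Proposition 7.3, the blocks have the required lengths. □
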